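\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Sharp Threshold for Spontaneous Synchronization on Random Geometric Graphs in High-Dimensional Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A network of identical Kuramoto oscillators is globally synchronizing if its energy has no local minimum other than the synchronous state. Erd\H{o}s-R\'enyi graphs have this property as soon as they are connected. For high-dimensional random geometric graphs, the available results are sufficient conditions with unspecified constants, and they do not say at what point the geometry becomes an obstacle.

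We locate this point for the Euclidean random geometric graph on the flat torus of dimension $d=\Omega(\log n)$. There is an explicit constant $\alpha_*\approx 3.05$ with the following properties. If $d\ge(\alpha_*+\varepsilon)\log n$, then with high probability the graph is globally synchronizing if and only if it is connected. If $d\sim\alpha\log n$ with $0<\alpha<\alpha_*$, then the threshold for global synchronization is at mean degree $n^{1-\alpha/\alpha_*+o(1)}$, far above connectivity. The proof rests on a new criterion that reaches beyond the condition number bound for the graph Laplacian.
\end{abstract}

\section{Introduction}

Coupled oscillators often fall into step without any external signal. The standard model of this phenomenon is due to Kuramoto \cite{Kuramoto}. For identical oscillators on a graph $G$ with adjacency matrix $A$, it is, up to a change of time scale, the gradient flow of the energy
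\begin{equation}\label{eq:energy}
E_G(\theta)=\sum_{i,j}A_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr).
\end{equation}
The synchronous states $\theta_1=\dots=\theta_n$ minimize $E_G$. Any other local minimum is called spurious, and the basic problem is to decide which graphs have one. The classical examples are the twisted states of Wiley, Strogatz and Girvan \cite{WSG}, in which the phase winds around a ring of oscillators.

\subsection{Kuramoto Model on random geometric graphs}

Ling, Xu and Bandeira \cite{LXB} conjectured that an Erd\H{o}s-R\'enyi graph has no spurious minima above the connectivity threshold. This was proved in \cite{Expanders}, and Jain, Mizgerd and Sawhney \cite{JMS} obtained the hitting time version.

Abdalla, Bandeira and Invernizzi \cite{ABI} began the study of graphs with a latent geometry. They proved that the random geometric graph on $\mathbb{S}^{d-1}$ with edge probability $p$ synchronizes when $d$ and $np$ exceed suitable powers of $\log n$. They suggested that connectivity may be the only obstruction, and they asked what happens in smaller dimension and whether synchronization is monotone in $p$. Fernandez and Zhu \cite{FZ} weakened the assumptions to $np\ge C\log n$ and $d\ge C\log(1/p)$ for a large constant $C$.

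In fixed dimension, De Vita, Fern\'andez Bonder and Groisman \cite{Circle} found spurious minima on the circle. Scaling limits of the dynamics were proved for the torus in \cite{Torus} and for $\mathbb{S}^2$ in \cite{Sphere}. We are not aware of matching upper and lower bounds for any random geometric graph of growing dimension.

We prove such bounds for the other standard model, in which the latent space is the flat torus $\T^d$ with its Euclidean distance. High-dimensional toroidal graphs have been studied from the point of view of testing and spectra in \cite{BB,BGPS}.

\begin{theorem}[Simplified Statement of the Main Result]\label{thm:simple}
There is a constant $\alpha_*$, defined in \eqref{eq:alpha}, with the following property. Let $G$ be the random geometric graph on $\T^d$ with $n$ nodes and edge probability $p=p(n)$ (Definition \ref{def:rgg}), and fix $\varepsilon>0$.
\begin{enumerate}
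\item If $d\ge(\alpha_*+\varepsilon)\log n$, then with high probability $G$ is globally synchronizing if and only if it is connected.
\item Suppose that $d/\log n\to\alpha\in(0,\alpha_*)$. With high probability, $G$ is globally synchronizing if $np\ge n^{1-\alpha/\alpha_*+\varepsilon}$, and it is not if $np\le n^{1-\alpha/\alpha_*-\varepsilon}$.
\end{enumerate}
\end{theorem}

Numerically, $\alpha_*\approx3.05$. The detailed statements, Theorems \ref{thm:first} and \ref{thm:second}, allow $d$ to tend to infinity arbitrarily slowly and place the transition at $d\sim\alpha_*\log(1/p)$.

For the torus in dimension $\Omega(\log n)$, this answers the questions of \cite{ABI}. Connectivity is the only obstruction above dimension $\alpha_*\log n$, and not below it. On both sides there is a single threshold in $p$, so synchronization is asymptotically monotone outside a critical window. We make no claim about the sphere, which carries no twisted states, or about the range $d=o(\log(1/p))$.

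The constant $\alpha_*$ marks the point where the twisted state $\theta(x)=x_1$ loses stability. The main difficulty is to show that no other spurious minimum outlives it. Rakoto Endor and Waldspurger \cite{REW} and McRae \cite{McRae} showed that a graph synchronizes if its Laplacian has condition number less than $2$, and McRae showed that the constant $2$ is optimal. This does not suffice here, because the limiting condition number at the transition is about $2.17$.

We use the multiplicative structure of the eigenfunctions in addition to the eigenvalues. A stable state $u=e^{i\theta}$ that is far from synchrony must be concentrated on first harmonics. Its square is then concentrated on second harmonics, and their eigenvalues are just large enough to make $u$ unstable.

\subsection*{Notation}
Logarithms are natural. For $f,g:[n]\to\mathbb{C}$ we write $\av f=\frac1n\sum_if_i$, $\av{f,g}=\av{\bar fg}$ and $\|f\|^2=\av{f,f}$. For a matrix, $\|\cdot\|$ is the operator norm. For a set $S$ of nodes, $e(S)=\sum_{i,j\in S}A_{ij}$ and $\vol(S)=\sum_{i\in S}\deg(i)$. We set
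\[
Q(f)=\sum_{i,j}A_{ij}|f_i-f_j|^2 .
\]
We identify $\T=\mathbb{R}/2\pi\mathbb{Z}$ with $(-\pi,\pi]$, write $|x|^2=\sum_jx_j^2$ for $x\in\T^d$, and let $\mu$ be the uniform probability measure on $\T^d$. Given points $X_1,\dots,X_n\in\T^d$ and $k\in\mathbb{Z}^d$, let $\chi_k$ be the function $j\mapsto e^{ik\cdot X_j}$ and let $\hat f(k)=\av{\chi_k,f}$. Finally, let
\[
S_1=\{\pm e_j\},\qquad S_2=\{\pm2e_j\},\qquad S_{11}=\{\pm e_j\pm e_l:j\ne l\},
\]
and let $W_1(f)$, $W_2(f)$, $W_{11}(f)$ be the sums of $|\hat f(k)|^2$ over these three sets. The phrase \emph{with high probability} means with probability tending to one as $n\to\infty$.

\section{Preliminaries on the Kuramoto Model}

\begin{definition}
A graph is globally synchronizing if every local minimum of \eqref{eq:energy} is constant modulo $2\pi$. A state $u=e^{i\theta}$ is stable if the gradient of $E_G$ vanishes at $\theta$ and the Hessian is positive semidefinite there.
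\end{definition}

Local minima are stable. We use stability only through the following lemma, which is a form of the second order argument behind \cite{LXB,REW,McRae}.

\begin{lemma}\label{lem:stable}
If $u$ is stable, then $Q(u^2-tu)\ge(2+t^2)\,Q(u)$ for every real $t$.
\end{lemma}

\begin{proof}
Write $c_{ij}=\cos(\theta_i-\theta_j)$. Since $|u_i+u_j|^2=2+2c_{ij}$,
\[
Q(u^2-tu)-(2+t^2)Q(u)=2\sum_{i,j}A_{ij}|u_i-u_j|^2\bigl(c_{ij}-t\re(u_i+u_j)\bigr).
\]
The Hessian is the form $v\mapsto\sum A_{ij}c_{ij}(v_i-v_j)^2$. Adding its values at $\cos\theta$ and $\sin\theta$ gives $\sum A_{ij}c_{ij}|u_i-u_j|^2\ge0$. The gradient vanishes, so $\sum_jA_{ij}c_{ij}=\sum_jA_{ij}\bar u_iu_j$ for each $i$. Hence
\[
\sum_{i,j}A_{ij}|u_i-u_j|^2(u_i+u_j)=4\sum_{i,j}A_{ij}u_i(1-c_{ij})=4\sum_{i,j}A_{ij}(u_i-u_j)=0.\qedhere
\]
\end{proof}

Our criterion is deterministic. It shows that all stable states are nearly synchronous.

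\begin{proposition}\label{prop:criterion}
Fix real numbers $a,b$ such that
\begin{equation}\label{eq:ab}
a\ge0.45,\qquad0\le b\le0.1,\qquad2a<1+b.
\end{equation}
Consider a sequence of graphs whose nodes are labelled by points of $\T^d$, where $d$ may vary, and for each graph let $\cE$ be a positive multiple of $Q$. Assume the following, uniformly over functions $f,g$ bounded by $4$ with $\av f=0$:
\begin{enumerate}
\item $\cE(f)\ge(1-a)\|f\|^2+2.4\,b\,\bigl(\|f\|^2-W_1(f)\bigr)-o(1)$,
\item $\cE(g)\le\|g\|^2-|\av g|^2-b\,\bigl(W_2(g)+2W_{11}(g)\bigr)+o(1)$,
\item if $b>0$, then $d\max_{0<\|k\|_1\le2}|\av{\chi_k}|\to0$.
\end{enumerate}
Then $|\av u|=1-o(1)$, uniformly over stable states $u$.
\end{proposition}

\begin{proof}
Rotate $u$ so that $m=\av u\ge0$, and set
\[
f=u-m,\qquad\sigma^2=\|f\|^2=1-m^2,\qquad s=W_1(f),\qquad\delta=\sigma^2-s.
\]
If $b>0$, the third condition shows that the Gram matrix of $(\chi_k)_{k\in S_1}$ is $I+o(1)$ in operator norm, so $\delta\ge-o(1)$. In all cases, therefore, $\cE(u)=\cE(f)\ge(1-a)\sigma^2-o(1)$.

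\medskip\noindent\emph{Step 1: states with a large mean.}
Let $y=1-\re\av{u^2}$. For real $t$, the function $g=u^2-tu$ satisfies
\begin{align*}
\|g\|^2-|\av g|^2&=1-|\av{u^2}|^2-2tmy+t^2\sigma^2\\
&\le2y(1-tm)-y^2+t^2\sigma^2\le(1-tm)^2+t^2\sigma^2 .
\end{align*}
Take $t=m/(m^2+a\sigma^2)$, which lies in $[0,3]$. Lemma \ref{lem:stable} and the second condition give $(1-tm)^2+t^2\sigma^2\ge(2+t^2)(1-a)\sigma^2-o(1)$. This rearranges to
\[
\sigma^2\Bigl(\frac{a}{m^2+a\sigma^2}-2(1-a)\Bigr)\ge-o(1).
\]
If $a<1/2$, the bracket is at most $2a-1<0$, and the proof is complete. If $m^2\ge1/4$, the bracket is at most $4a/(1+3a)-2(1-a)$. This is below $-0.06$ because $a<0.55$, so again $\sigma=o(1)$. It remains to exclude the case in which $b>0$ and $m^2\le1/4$.

\medskip\noindent\emph{Step 2: the second harmonics of $f^2$.}
Let $L=\sum_{k\in S_1}\hat f(k)\chi_k$, $h=f-L$ and $z=\av{f^2}$. Then $\av{L,f}=s$ and $\|h\|^2=\delta+o(1)$. Expand
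\[
L^2=\zeta+\sum_{k\in S_2\cup S_{11}}q_k\chi_k,\qquad\zeta=\sum_{k\in S_1}\hat f(k)\hat f(-k).
\]
Here $q_{2k}=\hat f(k)^2$ and $q_{k+l}=2\hat f(k)\hat f(l)$ for $k,l\in S_1$ with $l\ne\pm k$. Consequently
\[
\sum_{S_2}|q_k|^2+\frac12\sum_{S_{11}}|q_k|^2\le s^2 .
\]
Apply $|w|^2\ge2\re(\bar qw)-|q|^2$ to the coefficients of $f^2$ on $S_2$, and $2|w|^2\ge2\re(\bar qw)-|q|^2/2$ to those on $S_{11}$. This gives
\[
W_2(f^2)+2W_{11}(f^2)\ge2\re\av{(\bar Lf)^2}-2|\zeta||z|-s^2 .
\]
The real part of $\bar Lf$ has mean $s$. Its imaginary part equals $-\im(\bar hf)$, which is at most $(1+m)|h|$ in absolute value. Thus
\[
\re\av{(\bar Lf)^2}\ge s^2-(1+m)^2\delta-o(1).
\]
Moreover, $\av{Lf}=\zeta$ and $\av{L^2}=\zeta+o(1)$. Hence $\av{h^2}=z-\zeta+o(1)$, and so $|\zeta|\le|z|+\delta+o(1)$. Altogether,
\begin{equation}\label{eq:second}
W_2(f^2)+2W_{11}(f^2)\ge s^2-2(1+m)^2\delta-2|z|(|z|+\delta)-o(1).
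\end{equation}

\medskip\noindent\emph{Step 3: the contradiction.}
Since $|f|^2=\sigma^2-2m\re f$, we have $\|f^2\|^2=\sigma^2(1+m^2)+2m^2\re z$. Insert this and \eqref{eq:second} in the second condition. As $b\le0.1$, the terms that contain $z$ add up to at most
\[
2(m^2+b\delta)|z|-(1-2b)|z|^2\le\tfrac54(m^2+b\delta)^2\le\tfrac{25}{16}m^4+b\delta^2 .
\]
Using $s=\sigma^2-\delta$ and $\sigma^2+(1+m)^2=2(1+m)$, we obtain
\[
\cE(f^2)\le\sigma^2(1+m^2)-b\sigma^4+4b(1+m)\delta+\tfrac{25}{16}m^4+o(1).
\]
On the other hand, $f^2$ and $u^2-2mu$ differ by a constant. Lemma \ref{lem:stable} with $t=2m$ and the first condition give
\[
\cE(f^2)\ge(1+2m^2)\bigl(2(1-a)\sigma^2+4.8\,b\delta\bigr)-o(1).
\]
Since $4(1+m)\le4.8(1+2m^2)$ for all $m$, the terms in $\delta$ can be discarded when we compare these bounds. Write $2(1-a)=1-b+\kappa$, where $\kappa>0$ by \eqref{eq:ab}. What remains implies
\[
\kappa\sigma^2+(1-3b)\sigma^2m^2\le\tfrac{25}{16}m^4+o(1).
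\]
For $m^2\le1/4$ we have $(1-3b)\sigma^2\ge0.525>\frac{25}{16}m^2$. Thus $3\kappa/4\le o(1)$, a contradiction.
\end{proof}

The next lemma passes from near synchrony to exact synchrony. It does not require the degrees to be comparable.

\begin{lemma}\label{lem:exact}
Suppose that $G$ has no isolated node and that $e(S)\le10^{-4}\vol(S)$ whenever $|S|\le\nu n$. Let $u$ be a stable state with $|u_i-1|\le0.2$ for all but at most $\nu n$ nodes. Then $Q(u)=0$, and $|u_i-1|\le0.4$ for all $i$.
\end{lemma}

\begin{proof}
Let $S=\{i:|u_i-1|>0.4\}$. With $t=2$, Lemma \ref{lem:stable} reads
\[
\sum_{i,j}A_{ij}|u_i-u_j|^2\bigl(|u_i+u_j-2|^2-6\bigr)\ge0 .
\]
The bracket is at most $10$, and it is at most $2.4^2-6=-0.24$ unless $i,j\in S$. Hence $0.24\,Q(u)\le4\cdot10.24\,e(S)$, which gives $Q(u)\le0.02\vol(S)$.

For a lower bound we use Cheeger's argument. Let $\psi_i=(|u_i-1|-0.2)_+$ and $V=\sum_i\deg(i)\psi_i^2$. Each set $\{\psi^2>t\}$ with $t\ge0$ has at most $\nu n$ nodes. Integrating over $t$ and applying the Cauchy-Schwarz inequality,
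\[
2(1-10^{-4})V\le\sum_{i,j}A_{ij}|\psi_i^2-\psi_j^2|\le\sqrt{4V\,Q(u)} .
\]
Since $V\ge0.04\vol(S)$, we get $Q(u)\ge0.03\vol(S)$. Therefore $\vol(S)=Q(u)=0$, and $S$ is empty.
\end{proof}

\section{The Random Geometric Graph on the Torus}

\begin{definition}[Random Geometric Graph on the Torus]\label{def:rgg}
For $p\in(0,1]$, let $B=\{x\in\T^d:|x|\le r\}$ be the ball with $\mu(B)=p$. Let $X_1,\dots,X_n$ be independent with law $\mu$. The graph $G_\T(n,p,d)$ has node set $[n]$, and distinct nodes $i,j$ are adjacent when $X_i-X_j\in B$.
\end{definition}

Throughout, $D=np$ and $\ell=\log(1/p)$. In high dimension, a coordinate of a uniform point of $B$ is close to a truncated Gaussian. For $\beta\ge0$, let $\rho_\beta$ be the probability density on $(-\pi,\pi]$ proportional to $e^{-\beta t^2}$, and define
\[
\varphi_k=\int\cos(kt)\rho_\beta(t)\,dt,\qquad I(\beta)=\int\rho_\beta\log(2\pi\rho_\beta)\,dt .
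\]
We have $I'(\beta)=\beta\operatorname{Var}_{\rho_\beta}(t^2)$. So $I$ is an increasing bijection of $[0,\infty)$, and $I(\beta)\asymp\beta^2$ on bounded intervals.

The number $2\varphi_1-1-\varphi_2$ has the sign of
\[
\int_0^\pi\cos t\,(1-\cos t)\,e^{\beta(\pi^2/4-t^2)}\,dt .
\]
This integral is negative at $\beta=0$. It increases strictly to $+\infty$, because $\cos t$ and $\pi^2/4-t^2$ have the same sign. We denote its unique zero by $\beta_*$ and set
\begin{equation}\label{eq:alpha}
\alpha_*=1/I(\beta_*).
\end{equation}
The approximate values $\beta_*\approx0.394$ and $\alpha_*\approx3.05$ play no role in the proofs.

\begin{theorem}[Main Result - First Part]\label{thm:first}
Let $G$ be sampled from $G_\T(n,p,d)$, where $d\to\infty$ and $\limsup\ell/d<1/\alpha_*$. With high probability, either $G$ has an isolated node or every stable state is constant. In particular, if $np-\log n\to\infty$, then $G$ is globally synchronizing with high probability.
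\end{theorem}

We will verify the conditions of Proposition \ref{prop:criterion} and Lemma \ref{lem:exact}. By passing to subsequences, we may assume that
\begin{equation}\label{eq:standing}
d\to\infty\quad\text{and}\quad\ell/d\to I(\beta)\quad\text{for some }\beta\in[0,\infty).
\end{equation}
The limiting eigenvalues of $A/D$ will be
\[
\lambda_k=\prod_{j=1}^d\varphi_{k_j},\qquad k\in\mathbb{Z}^d .
\]
If $\beta=0$, they vanish for $k\ne0$. If $\beta>0$, integration by parts gives $\varphi_k=\frac2k\int_0^\pi|\rho_\beta'(t)|\sin(kt)\,dt$ for integers $k\ge1$. Comparing $|\sin kt|$ with $k\sin t$, we find
\begin{equation}\label{eq:phi}
\sup_{k\ge2}|\varphi_k|<\varphi_1<1\qquad\text{and}\qquad\varphi_k\to0 .
\end{equation}
The first lemma shows that these eigenvalues fit our criterion for every $\beta<\beta_*$.

\begin{lemma}\label{lem:numbers}
If $0\le\beta<\beta_*$, there are $\varepsilon\ge0$ and $a,b$ satisfying \eqref{eq:ab}, all independent of $d$, such that $\lambda_k'=(\lambda_k+\varepsilon)/(1+\varepsilon)$ has the following properties:
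\begin{enumerate}
\item $\lambda_k'\le a$ on $S_1$, and $\lambda_k'\le a-2.4\,b$ outside $S_1\cup\{0\}$,
\item $\lambda_k'\ge0$ everywhere, $\lambda_k'\ge b$ on $S_2$, and $\lambda_k'\ge2b$ on $S_{11}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta>0$, let $\xi$ be a centered Gaussian variable of variance $1/(2\beta)$. Put $x=e^{-1/(4\beta)}$ and $T=\p(|\xi|>\pi)$. Then
\begin{equation}\label{eq:gauss}
(1-T)\varphi_k=x^{k^2}-\Ex[\cos k\xi;\,|\xi|>\pi],\qquad\text{so}\qquad\frac{-T}{1-T}\le\varphi_k\le\frac{x^{k^2}+T}{1-T}.
\end{equation}
As $\beta$ increases, $T$ decreases and $x$ increases. So does $\varphi_1$, whose derivative is $-\operatorname{Cov}_{\rho_\beta}(t^2,\cos t)\ge0$. We use three evaluations:
\[
\begin{array}{c|ccc}
\beta&1/6&0.3&0.4\\\hline
x&0.2231\ldots&0.4345\ldots&0.53526\ldots\\
T&0.0697\ldots&0.0149\ldots&0.00495\ldots\\
\text{upper bound on }\varphi_1&0.32&0.457&0.543
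\end{array}
\]

We first check that $\beta_*<0.4$. Take $\beta=0.4$. Given $|\xi|>\pi$, the overshoot $y=|\xi|-\pi$ is stochastically dominated by an exponential variable of rate $2\pi\beta$, so its second moment is less than $1/3$. Also $1+\cos2\xi-2\cos\xi\ge4-3y^2$. By \eqref{eq:gauss},
\[
(1-T)(2\varphi_1-1-\varphi_2)\ge2x-1-x^4+3T\ge-0.0116+0.0148>0 .
\]

Now let $\beta<\beta_*$. Choose $\varepsilon=\varphi_1$ if $\beta\le1/6$, $\varepsilon=0.076$ if $1/6<\beta\le0.3$, and $\varepsilon=0.0153$ otherwise. By \eqref{eq:phi} and \eqref{eq:gauss}, every $\varphi_k$ is at least $-\varepsilon$, and hence so is every $\lambda_k$. Set
\[
a=\max\Bigl\{0.45,\frac{\varphi_1+\varepsilon}{1+\varepsilon}\Bigr\}.
\]
If $2\varphi_1+\varepsilon<1$, then $a<1/2$ and we take $b=0$. By the table, this covers all $\beta\le0.3$.

In the remaining case, $0.3<\beta<0.4$ and $0.492\le\varphi_1\le0.543$, so $a<0.55$. We take
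\[
b=\min\Bigl\{0.1,\frac{\varphi_2+\varepsilon}{1+\varepsilon}\Bigr\}.
\]
Then $2a<1+b$, since $2\varphi_1<1+\varphi_2$. On $S_{11}$ we have $\lambda_k'\ge\varphi_1^2\ge0.24\ge2b$. For $k\ge2$, \eqref{eq:gauss} gives $|\varphi_k|\le0.1\le\varphi_1^2$. Thus $\lambda_k\le\varphi_1^2$ outside $S_1\cup\{0\}$, and there
\[
a-\lambda_k'\ge\frac{\varphi_1(1-\varphi_1)}{1+\varepsilon}\ge0.24\ge2.4\,b.\qedhere
\]
\end{proof}

Next we compare the ball with a product measure, following the entropy argument of Csisz\'ar \cite{Csiszar}. Let $Y$ be uniform on $B$, and put
\[
\lambda_k^B=\Ex e^{ik\cdot Y},\qquad\omega(y)=\mu\bigl(B\cap(B+y)\bigr)/p .
\]

\begin{lemma}\label{lem:ball}
Assume \eqref{eq:standing}. Then $\sup_k|\lambda_k^B-\lambda_k|\to0$. If also $p\to0$, then $\mu\{\omega>1/2\}\le e^{-Cd}$ for every fixed $C$ and all large $n$.
\end{lemma}

\begin{proof}
Suppose first that $p\to0$. By the central limit theorem, $r^2<d\pi^2/3$ for large $n$. So there is $\beta_n>0$ for which $\rho=\rho_{\beta_n}$ has second moment $r^2/d$. We have
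\begin{equation}\label{eq:tilt}
\frac{d\mu}{d\rho^{\otimes d}}(x)=\exp\bigl(-dI(\beta_n)+\beta_n(|x|^2-r^2)\bigr).
\end{equation}
Integrating over $B$ gives $dI(\beta_n)\le\ell$. Hence $\beta_n$ is bounded and $\beta_n^2d=O(\ell)$. By the Berry-Esseen theorem, the shell $r^2-\sqrt d\le|x|^2\le r^2$ has $\rho^{\otimes d}$-measure bounded away from zero. Integrating \eqref{eq:tilt} over this shell gives
\begin{equation}\label{eq:rate}
0\le\ell-dI(\beta_n)=O(\sqrt\ell).
\end{equation}
In particular, $\beta_n\to\beta$ and $\beta_n^2\asymp\ell/d$.

If $\beta>0$, then $p\to0$, and \eqref{eq:tilt} and \eqref{eq:rate} show that the law of $Y$ has relative entropy $o(d)$ with respect to $\rho^{\otimes d}$. If $\beta=0$, its relative entropy with respect to $\mu$ is $\ell=o(d)$, whether or not $p\to0$. Relative entropy with respect to a product measure is superadditive over disjoint blocks of coordinates. By exchangeability and Pinsker's inequality, any fixed number $J$ of coordinates of $Y$ converge to $\rho_\beta^{\otimes J}$ in total variation.

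This proves the first claim uniformly over those $k$ with at most $J$ nonzero entries. For the others, symmetry under sign changes gives $\lambda_k^B=\Ex\prod_j\cos(k_jY_j)$. Keep $J$ factors with $k_j\ne0$ and apply the Cauchy-Schwarz inequality. It follows that $|\lambda_k^B|^2$ and $|\lambda_k|^2$ are both at most $((1+\varphi_1)/2)^J+o(1)$. Now let $J\to\infty$.

For the second claim, \eqref{eq:tilt} shows that the Lebesgue density of $\mu$ on $B\cap(B+y)$ is at most $e^{-dI(\beta_n)}\prod_j\sqrt{\rho(x_j)\rho(x_j-y_j)}$, where $\rho$ is extended periodically. Since $\beta_n$ is bounded, for $v\in\T$ we have
\begin{align*}
1-\int_\T\sqrt{\rho(t)\rho(t-v)}\,dt&=\frac12\int_\T\bigl(\sqrt{\rho(t)}-\sqrt{\rho(t-v)}\bigr)^2dt\\
&\ge c\beta_n^2\int_\T(|t|^2-|t-v|^2)^2dt\ge c'\beta_n^2|v|^2 .
\end{align*}
The last step holds because the first Fourier coefficient of $|t|^2$ is nonzero. By \eqref{eq:rate},
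\[
\omega(y)\le\exp\bigl(O(\sqrt\ell)-c''\ell|y|^2/d\bigr).
\]
So $\omega(y)>1/2$ forces $|y|^2\le\epsilon d$ with $\epsilon=O(\ell^{-1/2})\to0$. This set has measure at most $e^d\int e^{-|y|^2/\epsilon}d\mu\le(e\sqrt\epsilon)^d$.
\end{proof}

To pass from the ball to the graph, we use decoupling and the matrix Chernoff inequality. This is the method of Fernandez and Zhu \cite{FZ}, who credit the decoupling strategy to Kaushik, Romberg and Muthukumar. We keep the free parameter in the Chernoff bound, which makes the error small even at the connectivity threshold.

\begin{lemma}[Consequence of Theorem 7.2.1 in \cite{Tropp}]\label{lem:tropp}
Let $Z$ be a sum of independent random positive semidefinite matrices, each of norm at most $R$. Suppose that $\|\Ex Z\|\le v$ and $\tr\Ex Z\le qv$. Then for all $t\ge1$,
\[
\Ex\|Z\|\le2e^tv+\frac{R\log(2q+2)}{t}.
\]
\end{lemma}

\noindent To obtain this form, bound $\Ex Z$ from above by $\Ex Z+vP$, where $P$ is a projection of rank one.

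For an integer $M\ge2$, let $\Lambda_M=\{k\in\mathbb{Z}^d:\|k\|_1\le M\}$ if $\beta>0$, and let $\Lambda_M=\{0\}$ if $\beta=0$. Define
\[
K_Mf=\sum_{k\in\Lambda_M}\lambda_k\hat f(k)\chi_k,\qquad\eta_M=\frac1M+\sup_d\sup_{k\notin\Lambda_M}|\lambda_k| .
\]
By \eqref{eq:phi}, $\eta_M\to0$ as $M\to\infty$. Suppose that $D\ge1$. If $\beta>0$, then $d=O(\log n)$, so in all cases $|\Lambda_M|=n^{o(1)}$ for fixed $M$. By Chebyshev's inequality and a union bound, with high probability
\begin{equation}\label{eq:gram}
|\av{\chi_k}|\le n^{-1/3}\qquad\text{for all }k\in\Lambda_{4M}\setminus\{0\}.
\end{equation}
On this event, the Gram matrix of $(\chi_k)_{k\in\Lambda_M}$ is $I+o(1)$ in operator norm.

\begin{proposition}\label{prop:spectrum}
Assume \eqref{eq:standing} and $D\ge0.9\log n$, and fix $\eta>0$.
\begin{enumerate}
\item For every sufficiently large fixed $M$, with high probability $\|A/D-K_M\|\le\eta$.
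\item There is $\nu>0$ such that, with high probability, $\|Af\|\le\eta D\|f\|$ for all $f$ supported on at most $\nu n$ nodes.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the real, even function
\[
F(x)=p^{-1}\mathbf 1_B(x)-\sum_{k\in\Lambda_M}\lambda_k^Be^{ik\cdot x}.
\]
It satisfies $\int F^2d\mu\le1/p$. By Lemma \ref{lem:ball}, convolution with $F$ has norm at most $\eta_M$ on $L^2(\mu)$ for large $n$. Let $N$ be the matrix with zero diagonal and off-diagonal entries $F(X_i-X_j)/n$. On the event \eqref{eq:gram}, $\|A/D-K_M-N\|=o(1)$.

Let $X_1',\dots,X_n'$ be an independent copy of the sample, and put $N_{ij}'=F(X_i-X_j')/n$. The matrix $N$ is four times the average, over subsets $U\subseteq[n]$, of its restriction to $U\times U^c$. Each restriction is distributed as a submatrix of $N'$. Therefore $\Ex\|N\|\le4\Ex\|N'\|$.

Conditionally on the points $X_j'$, the mean of $(N')^TN'$ is the Gram matrix $\Sigma$ of the functions $v_j=F(\cdot-X_j')/\sqrt n$ in $L^2(\mu)$. We have $\|\Sigma\|=\|\sum_jv_j\otimes v_j\|$. Each summand has norm at most $1/D$. The mean of the sum has norm at most $\eta_M^2$ and trace at most $1/p\le n$. Apply Lemma \ref{lem:tropp} to finite-dimensional compressions and pass to the limit. For fixed $t'\ge1$ and large $n$, this gives
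\[
\Ex\|\Sigma\|\le2e^{t'}\eta_M^2+C/t',
\]
where $C$ denotes an absolute constant.

Conditionally on the points $X_j'$, the rows of $N'$ are independent. Replace row $i$ by zero if $X_i+B$ contains more than $20D$ of these points. By the binomial Chernoff bound, the unconditional probability that some row is changed is at most $n^{-10}$. Since $\|N'\|\le2n$, the effect on $\Ex\|N'\|^2$ is $o(1)$. Every remaining row has sum of squares at most $40/D+2|\Lambda_M|^2/n$, and the replacement can only decrease $\Sigma$ in the semidefinite order. A conditional application of Lemma \ref{lem:tropp} now gives
\[
\limsup_n\Ex\|N'\|^2\le2e^t\bigl(2e^{t'}\eta_M^2+C/t'\bigr)+C/t .
\]
Choosing $t$, then $t'$, then $M$ large, we see that $\lim_{M\to\infty}\limsup_n\Ex\|N\|=0$.

Fix $M$ with $\eta_M<\eta/2$. For each fixed $M'>M$, with high probability $\|K_{M'}-K_M\|\le\eta/2$. The first claim follows by applying Markov's inequality to the matrix $N$ built from $M'$, and letting $M'\to\infty$.

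For the second claim, let $h(x)=\sum_{k\in\Lambda_M}h_ke^{ik\cdot x}$ with $\sum|h_k|^2=1$. The means of $|h|^2$ and $|h|^4$ on $\T^d$ equal their means on the grid with $4M+1$ equally spaced points in each coordinate. On a product of uniform finite spaces, a sum of functions that each depend on at most $M$ coordinates has $L^4$ norm at most a constant times its $L^2$ norm. The constant depends only on $M$ and the size of a factor \cite[Theorem 10.21]{ODonnell}. Together with \eqref{eq:gram}, this gives $\av{|h|^4}^{1/4}\le C_M$ on the sample, for all such $h$ at once.

If $f$ is supported on at most $\nu n$ nodes, H\"older's inequality yields $|\av{h,f}|\le C_M\nu^{1/4}\|f\|$. Hence $\|K_Mf\|\le2C_M\nu^{1/4}\|f\|$. Apply the first claim with $\eta/2$ and choose $\nu$ small.
\end{proof}

The last ingredient concerns nodes of small degree. As is usual near the connectivity threshold (compare \cite{JMS}), we show that they are far apart.

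\begin{lemma}\label{lem:degrees}
If $D\le0.9\log n$, then in any dimension $G$ has an isolated node with high probability. If $D\ge0.9\log n$ and \eqref{eq:standing} holds, there is $\nu>0$ such that, with high probability, $e(S)\le10^{-4}\vol(S)$ whenever $|S|\le\nu n$.
\end{lemma}

\begin{proof}
Let $D\le0.9\log n$. The expected number of isolated nodes is $(1+o(1))ne^{-D}\to\infty$. We have $0\le\omega\le1$ and $\int\omega\,d\mu=p$. By convexity, two given nodes are both isolated with probability at most
\[
e^{-2(n-2)p}\int e^{D\omega}d\mu\le e^{-2(n-2)p}(1+pe^D)=(1+o(1))e^{-2D}.
\]
The first claim follows from Chebyshev's inequality.

Now let $D\ge0.9\log n$, and call a node light if its degree is at most $D/100$. We claim that, with high probability, no two light nodes are within graph distance two. A binomial variable of mean $v$ is at most $t\le v$ with probability at most $e^{-v}(ev/t)^t$. Thus a given node is light with probability at most $e^{-0.9D}$, which proves the claim if $D\ge2\log n$.

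If $D\le2\log n$, then $\ell\sim\log n$ and $d=\Omega(\log n)$. By Lemma \ref{lem:ball}, with high probability $\omega(X_i-X_j)\le1/2$ for all $i\ne j$. Condition on the points of a path of length one or two whose ends satisfy this inequality. The balls around the two ends cover measure at least $3p/2$. If both ends are light, these balls contain at most $D/50$ of the remaining points, an event of probability at most $e^{-1.3D}$. The expected number of such paths with light ends is therefore at most $n(D+D^2)e^{-1.3D}=o(1)$. This proves the claim.

Take $\nu$ from Proposition \ref{prop:spectrum} with $\eta=10^{-7}$. Let $|S|\le\nu n$, and let $H$ be the set of nodes of $S$ that are not light. No edge joins two light nodes, and each node has at most one light neighbour. For large $n$,
\[
e(S)\le e(H)+2|H|\le(10^{-7}D+2)|H|\le10^{-4}\vol(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
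We may assume \eqref{eq:standing} with $\beta<\beta_*$. By Lemma \ref{lem:degrees}, we may also assume $D\ge0.9\log n$. Take $\varepsilon,a,b$ from Lemma \ref{lem:numbers}, and set
\[
\cE=\frac{Q}{2nD(1+\varepsilon)} .
\]
The degrees are binomial and $D\to\infty$, so $\frac1n\sum_i|\deg(i)/D-1|\to0$ in probability. Fix $\eta>0$. By Proposition \ref{prop:spectrum}, for large fixed $M$ and with high probability, every $f$ bounded by $4$ satisfies
\begin{align*}
\cE(f)&=\frac{\|f\|^2-\av{f,Af}/D}{1+\varepsilon}+o(1)\\
&=\sum_{k\in\Lambda_M}(1-\lambda_k')|\hat f(k)|^2+(1-\lambda_\infty')\Bigl(\|f\|^2-\sum_{k\in\Lambda_M}|\hat f(k)|^2\Bigr)+O(\eta).
\end{align*}
Here $\lambda_\infty'=\varepsilon/(1+\varepsilon)$ is a limit of the numbers $\lambda_k'$, so it lies in $[0,a-2.4\,b]$. The last bracket is at least $-o(1)$ by \eqref{eq:gram}.

The two parts of Lemma \ref{lem:numbers} now give the first two conditions of Proposition \ref{prop:criterion}, up to an error $O(\eta)$. Letting $\eta\to0$ sufficiently slowly makes this error $o(1)$. If $b>0$, then $\beta>0$, and the third condition follows from \eqref{eq:gram}.

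Thus, with high probability, every stable state can be rotated so that $\|u-1\|^2=2(1-\av u)=o(1)$. In particular, $|u_i-1|\le0.2$ for all but $o(n)$ nodes. Suppose that $G$ has no isolated node. By Lemmas \ref{lem:exact} and \ref{lem:degrees}, every stable state is constant on each component of $G$, and any two of its values differ by at most $0.8$.

If $G$ were disconnected, the state equal to $1$ on one component and to $-1$ elsewhere would be stable, which is impossible. Hence $G$ is connected and every stable state is constant. Finally, the expected number of isolated nodes is $n(1-p)^{n-1}$, which tends to zero when $np-\log n\to\infty$.
\end{proof}

\section{Spurious minima when $d$ is subcritical}

We now show that the constant in Theorem \ref{thm:first} cannot be improved. The twisted states are in general not equilibria of the random graph, so we look for an energy barrier around them.

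\begin{theorem}[Main Result - Second Part]\label{thm:second}
Let $G$ be sampled from $G_\T(n,p,d)$, where $d\to\infty$ and
\[
1/\alpha_*<\liminf\ell/d\le\limsup\ell/d<\infty .
\]
With high probability, $G$ is not globally synchronizing. If moreover $np\ge0.9\log n$, then for each fixed $\tau>0$, with high probability there is a local minimum $u=e^{i\theta}$ with $|\av{\chi_{e_1},u}|>1-\tau$.
\end{theorem}

\begin{proof}
A disconnected graph is not globally synchronizing. By Lemma \ref{lem:degrees}, we may therefore assume $D\ge0.9\log n$, as well as \eqref{eq:standing} with $\beta>\beta_*$. We may also take $\tau$ as small as we wish.

There is a constant $\bar\lambda\in[0,\varphi_1)$, independent of $d$, such that
\begin{equation}\label{eq:gap}
\tfrac12(\lambda_{k+e_1}+\lambda_{k-e_1})\le\bar\lambda\qquad\text{for all }k\ne0 .
\end{equation}
Indeed, the left side is at most $\varphi_1^2$ if $k_1=0$, at most $(1+\varphi_2)/2$ if $|k_1|=1$, and at most $(\varphi_1+\sup_{j\ge3}|\varphi_j|)/2$ otherwise. All three are less than $\varphi_1$, by \eqref{eq:phi} and because $\beta>\beta_*$.

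Write $\chi=\chi_{e_1}$ and define the Hermitian operator $Hf=\bar\chi\,A(\chi f)/D$. Put $\eta=(\varphi_1-\bar\lambda)/6$, and take $\nu$ from Proposition \ref{prop:spectrum}. With high probability:
\begin{enumerate}
\item $\|H\|\le2$ and $\|H\mathbf 1-\varphi_1\mathbf 1\|=o(1)$,
\item $\|Hf\|\le\eta\|f\|$ whenever $f$ is supported on at most $\nu n$ nodes,
\item $\av{y,Hy}\le(\bar\lambda+o(1))\|y\|^2$ for all real $y$ with $\av y=0$.
\end{enumerate}
The first two facts follow from Proposition \ref{prop:spectrum} and \eqref{eq:gram}. For the third, the same results show that $\av{y,Hy}$ equals
\[
\sum_{k\in\Lambda_{M+1}}\lambda_{k+e_1}|\hat y(k)|^2
\]
up to an arbitrarily small multiple of $\|y\|^2$, if $M$ is large. Since $|\hat y(k)|=|\hat y(-k)|$ and $\hat y(0)=0$, we can symmetrize in $k$ and apply \eqref{eq:gap}.

Let $u$ be any state with $|\av{\chi,u}|=1-\tau$, rotated so that $\av{\chi,u}=1-\tau$. Write $\bar\chi u=1+\xi$ and $\xi=-x+iy$ with $x,y$ real. Then
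\[
x\ge0,\qquad\av x=\tau,\qquad\av y=0,\qquad\|\xi\|^2=2\tau .
\]
The part of $x$ on $\{x\le\sqrt\tau\}$ has norm at most $\tau^{3/4}$. The rest is supported on at most $\sqrt\tau\,n$ nodes. If $\sqrt\tau\le\nu$, we obtain $\|Hx\|\le2\tau^{3/4}+\eta\sqrt{2\tau}$. Therefore, uniformly over such $u$,
\begin{align*}
\frac{\av{u,Au}-\av{\chi,A\chi}}{D}&=2\re\av{H\mathbf 1,\xi}+\av{\xi,H\xi}\\
&\le-2\varphi_1\tau+\av{y,Hy}+3\|\xi\|\,\|Hx\|+o(1)\\
&\le-2\tau\bigl(\varphi_1-\bar\lambda-3\eta-5\tau^{1/4}\bigr)+o(1).
\end{align*}
This is negative for small fixed $\tau$ and large $n$.

The energy equals a constant minus $n\av{u,Au}$. Consider it on the compact set $\{u:|\av{\chi,u}|\ge1-\tau\}$. We have shown that it is strictly larger wherever equality holds than at $\chi$. Its minimum on this set is therefore a local minimum of $E_G$. This minimum is not constant, because $\av\chi=o(1)$.
\end{proof}

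\begin{proof}[Proof of Theorem \ref{thm:simple}]
If $np\le0.9\log n$, then with high probability $G$ is neither connected nor globally synchronizing, by Lemma \ref{lem:degrees}. Otherwise $\ell\le\log n$, and the first statement follows from Theorem \ref{thm:first}. In the second statement, the lower bound on $np$ gives $\limsup\ell/d<1/\alpha_*$, so Theorem \ref{thm:first} applies. The upper bound gives $1/\alpha_*<\liminf\ell/d\le\limsup\ell/d\le1/\alpha$, so Theorem \ref{thm:second} applies.
\end{proof}

\end{document}
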